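# A Short Convergence Proof for the Forward-Backward-Forward Algorithm with Nonpositive Inertia and Correction Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** Ogwo, Izuchukwu, Shehu and Zhao (2025) proved weak convergence of a forward-backward-forward algorithm with nonpositive inertia, two correction terms and a self-adaptive stepsize. The algorithm seeks a zero, assumed to exist, of the sum of a maximal monotone operator and a monotone Lipschitz operator on a real Hilbert space. We give a short, self-contained proof of their theorem. After a change of variables, the correction terms only rescale the relaxation parameter, and the larger of two consecutive distances to a solution is eventually nonincreasing. The proof allows any inertial parameters in $[-1,0]$ that stay away from $-1$, monotone or not, and a larger range of relaxation parameters. When the sum is strongly monotone, the same estimate gives R-linear convergence.

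**Keywords** Forward-backward-forward algorithm · Nonpositive inertia · Correction term · Mean value iteration · Weak convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $H$ be a real Hilbert space, let $A:H\rightrightarrows H$ be maximal monotone, and let $B:H\to H$ be monotone and Lipschitz continuous. We consider the problem

$$\text{find } x\in H \text{ such that } 0\in (A+B)x, \tag{1}$$

and write $S:=(A+B)^{-1}(0)$. Convex minimization problems, saddle point problems and variational inequalities are standard sources of (1).

The forward-backward method (Lions and Mercier 1979) may fail for (1) when $B$ is not cocoercive. Tseng (2000) overcame this with a second forward step:

$$\begin{cases} y_k=J_{\lambda_kA}(x_k-\lambda_kBx_k),\\ x_{k+1}=y_k-\lambda_k(By_k-Bx_k),\end{cases} \tag{2}$$

where $J_{\lambda A}:=(I+\lambda A)^{-1}$. Boţ et al. (2023) combined (2) with relaxation and with inertia in the sense of Polyak (1964). They studied

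$$\begin{cases} z_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=J_{\lambda_kA}(z_k-\lambda_kBz_k),\\ x_{k+1}=(1-\rho_k)z_k+\rho_k\big(y_k-\lambda_k(By_k-Bz_k)\big)\end{cases} \tag{3}$$

for nonnegative, nondecreasing $\alpha_k$.

Kim (2021) and Maingé (2021) added correction terms to inertial proximal methods. Following them, Ogwo et al. (2025) added two such terms, weighted by $\delta\in[0,1)$, to the first line of (3). They used a self-adaptive stepsize with parameter $\mu\in(0,1)$; the method is Algorithm 3.2 below. Their main result (Theorem 4.2 there) states that $\{x_k\}$ converges weakly to a point of $S$, provided that $S\neq\emptyset$, the permitted stepsize increments are summable, and

$$\begin{gathered} 0<\liminf_{k\to\infty}\rho_k\le\limsup_{k\to\infty}\rho_k<\frac{2}{1+\mu},\\ \alpha_k\equiv0\quad\text{or}\quad -1<a\le\alpha_k\le\alpha_{k+1}\le b<0. \end{gathered}\tag{4}$$

Their proof builds a four-term Lyapunov function and treats the two alternatives in (4) separately. It then uses three auxiliary sequences to recover the convergence of $\|x_k-p\|$, for $p\in S$, from that of the Lyapunov function.

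We give a proof that needs none of these steps. It rests on two observations.

- In the variable $w_k=(1-\delta)x_k+\delta z_{k-1}$, the algorithm is exactly (3) with relaxation parameter $(1-\delta)\rho_k$.
- Since $\alpha_k\le0$, the point $z_k$ lies between $w_{k-1}$ and $w_k$. The triangle inequality therefore suffices to handle the inertia.

With the other hypotheses unchanged, the proof works when (4) is weakened to

$$\begin{gathered} 0<\liminf_{k\to\infty}\rho_k\le\limsup_{k\to\infty}\rho_k<\frac{2}{(1-\delta)(1+\mu^2)},\\ -1<a\le\alpha_k\le0. \end{gathered}$$

Several ingredients come from earlier work. The variable $w_k$ appears in the proof of Ogwo et al. (2025), who keep $x_k$ alongside it in their estimates; we eliminate $x_k$. Our one-step estimate follows the separating hyperplane argument of Solodov and Svaiter (1999), as applied to Tseng's method by Giselsson (2021) and Boţ et al. (2023).

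After the change of variables, the algorithm is a mean value iteration in the sense of Mann (1953). The closest general theory is that of Combettes and Pennanen (2002) and Combettes and Glaudin (2017). It assumes that the averaging weights force the solutions of a certain scalar inequality to converge. We prove the convergence we need directly, by taking the maximum of consecutive terms. This is a familiar device for inequalities of the type studied by Copson (1970). Our contribution is the reduction and the resulting short proof, which uses no convergence theorem from these papers.

Section 2 fixes the terminology and proves a standard criterion for weak convergence. Section 3 states the algorithm and removes its correction terms. Section 4 contains the convergence proofs. Section 5 gives two examples on the limits of the hypotheses, and Section 6 concludes.

## 2 Preliminaries

**Definition 2.1** An operator $T:H\rightrightarrows H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Tx$ and $v\in Ty$. It is *$\gamma$-strongly monotone*, with $\gamma>0$, if this inner product is always at least $\gamma\|x-y\|^2$. A monotone operator is *maximal* if its graph has no proper monotone extension.

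**Definition 2.2** A sequence $\{x_k\}$ converges *R-linearly* to $p$ if $\limsup_{k\to\infty}\|x_k-p\|^{1/k}<1$.

We use one result from monotone operator theory. If $A$ is maximal monotone and $\lambda>0$, then $J_{\lambda A}$ is single-valued, defined on all of $H$, and nonexpansive (Minty 1962; Bauschke and Combettes 2017, Chapter 23).

The next lemma combines classical arguments of Minty (1962) and Opial (1967). We include the proof for completeness.

**Lemma 2.3** *Let $A$ be maximal monotone, let $B:H\to H$ be monotone and $L$-Lipschitz, and let $S\ne\emptyset$. Suppose that $\lim_{k\to\infty}\|z_k-p\|$ exists for every $p\in S$, that $z_k-y_k\to0$, and that $v_k\to0$ for some $v_k\in(A+B)y_k$. Then $\{z_k\}$ converges weakly to a point of $S$.*

*Proof* The sequence $\{z_k\}$ is bounded, so it suffices to show that its weak sequential cluster points lie in $S$ and coincide.

Let $z_{k_j}\rightharpoonup\bar z$, so that $y_{k_j}\rightharpoonup\bar z$. Take $\tau>0$ with $\tau L<1$. The contraction $u\mapsto J_{\tau A}(\bar z-\tau Bu)$ has a fixed point $u$, which satisfies $\bar z-u\in\tau(A+B)u$. Since $A+B$ is monotone,

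$$0\le\langle \bar z-u-\tau v_{k_j},\,u-y_{k_j}\rangle\to-\|\bar z-u\|^2 .$$

Hence $u=\bar z$ and $\bar z\in S$.

If $p,p'\in S$ are cluster points, then $\|z_k-p\|^2-\|z_k-p'\|^2$ converges, and therefore so does $\langle z_k,p'-p\rangle$. Its limit equals both $\langle p,p'-p\rangle$ and $\langle p',p'-p\rangle$. Thus $p=p'$. □

## 3 The algorithm

Fix $\delta\in[0,1)$ and $\mu\in(0,1)$.

**Assumption 3.1**

(i) $A:H\rightrightarrows H$ is maximal monotone, and $B:H\to H$ is monotone and $L$-Lipschitz for some $L>0$.

(ii) $S\neq\emptyset$.

(iii) $\alpha_k\in[-1,0]$ and $d_k\ge0$ for all $k$, and $\sum_{k=1}^\infty d_k<\infty$.

(iv) $0<\liminf_{k\to\infty}\rho_k\le\limsup_{k\to\infty}\rho_k<\dfrac{2}{(1-\delta)(1+\mu^2)}$.

**Algorithm 3.2** (Ogwo et al. 2025)

**Step 1:** Take $\lambda_1>0$ and $x_0,x_1,z_{-1},z_0\in H$. Put $k=1$.

**Step 2:** Compute

$$\begin{cases} z_k=x_k+\alpha_k(x_k-x_{k-1})+\delta(1+\alpha_k)(z_{k-1}-x_k)-\alpha_k\delta(z_{k-2}-x_{k-1}),\\ y_k=J_{\lambda_kA}(z_k-\lambda_kBz_k),\\ x_{k+1}=(1-\rho_k)z_k+\rho_k\big(y_k-\lambda_k(By_k-Bz_k)\big),\end{cases}$$

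and

$$\lambda_{k+1}=\min\left\{\lambda_k+d_k,\ \frac{\mu\|z_k-y_k\|}{\|Bz_k-By_k\|}\right\}, \tag{5}$$

where the quotient is read as $+\infty$ if $Bz_k=By_k$.

**Step 3:** Increase $k$ by one and repeat Step 2.

The condition $d_k\ge0$ is implicit in Ogwo et al. (2025), whose Remark 3.5 relies on it.

**Remark 3.3** (Removing the correction terms) Define

$$w_k:=(1-\delta)x_k+\delta z_{k-1},\qquad t_k:=(1-\delta)\rho_k,\qquad g_k:=z_k-y_k-\lambda_k(Bz_k-By_k).$$

The second line of Step 2 gives $z_k-y_k-\lambda_kBz_k\in\lambda_kAy_k$, and the third line is a rearrangement of $x_{k+1}=z_k-\rho_kg_k$. Thus

$$g_k\in\lambda_k(A+B)y_k,\qquad x_{k+1}=z_k-\rho_kg_k. \tag{6}$$

Regrouping the first line of Step 2, and inserting (6) into the definition of $w_{k+1}$, we obtain for all $k\ge1$

$$z_k=(1+\alpha_k)w_k-\alpha_kw_{k-1},\qquad w_{k+1}=z_k-t_kg_k. \tag{7}$$

This is (3) with $(w_k,t_k)$ in place of $(x_k,\rho_k)$.

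**Remark 3.4** (Stepsizes; cf. Liu and Yang 2020) The quotient in (5) is at least $\mu/L$. By induction,

$$\lambda_k\ge\underline\lambda:=\min\{\lambda_1,\mu/L\}>0.$$

Also, $\lambda_k+\sum_{j\ge k}d_j$ is nonincreasing by (5). Hence $\{\lambda_k\}$ has a positive limit, and $\lambda_k/\lambda_{k+1}\to1$.

## 4 Convergence results

Both theorems of this section follow from (7) and one estimate for a single step.

### 4.1 Weak convergence

**Lemma 4.1** *Under Assumption 3.1, there exist $\nu,c\in(0,1)$ and $k_0\ge1$ such that, for all $k\ge k_0$ and $p\in S$,*

$$(1-\nu)\|z_k-y_k\|\le\|g_k\|, \tag{8}$$

$$\|w_{k+1}-p\|^2\le\|z_k-p\|^2-c\|g_k\|^2. \tag{9}$$

*Proof* By Assumption 3.1(iv), we can choose $\nu\in(\mu,1)$ with $\limsup_{k\to\infty}t_k<2/(1+\nu^2)$. Write $g_k=r_k-b_k$, where $r_k:=z_k-y_k$ and $b_k:=\lambda_k(Bz_k-By_k)$. Rule (5) gives $\|b_k\|\le\mu(\lambda_k/\lambda_{k+1})\|r_k\|$. By Remark 3.4 and $\liminf_{k\to\infty}t_k>0$, there are $c\in(0,1)$ and $k_0$ such that, for $k\ge k_0$,

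$$\|b_k\|\le\nu\|r_k\|,\qquad t_k>0,\qquad t_k\Big(\frac{2}{1+\nu^2}-t_k\Big)\ge c .$$

The first of these gives (8). Since $B$ is monotone, $\langle b_k,r_k\rangle\ge0$, and so

$$(1+\nu^2)\langle g_k,r_k\rangle-\|g_k\|^2=\nu^2\|r_k\|^2-\|b_k\|^2+(1-\nu^2)\langle b_k,r_k\rangle\ge0 .$$

Since $A+B$ is monotone, (6) gives $\langle g_k,y_k-p\rangle\ge0$. Therefore

$$\langle g_k,z_k-p\rangle\ge\langle g_k,r_k\rangle\ge\frac{\|g_k\|^2}{1+\nu^2}.$$

Inserting this into $\|w_{k+1}-p\|^2=\|z_k-p\|^2-2t_k\langle g_k,z_k-p\rangle+t_k^2\|g_k\|^2$ proves (9). □

**Theorem 4.2** *Let Assumption 3.1 hold, and let $\inf_k\alpha_k>-1$. Then the sequence $\{x_k\}$ of Algorithm 3.2 converges weakly to a point of $S$.*

*Proof* Fix $p\in S$ and put

$$e_k:=\|w_k-p\|,\qquad m_k:=\max\{e_k,e_{k-1}\},\qquad\theta:=\inf_k(1+\alpha_k)\in(0,1].$$

By (9), (7) and the triangle inequality, for $k\ge k_0$,

$$e_{k+1}\le\|z_k-p\|\le(1+\alpha_k)e_k-\alpha_km_k\le m_k-\theta(m_k-e_k). \tag{10}$$

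The right-hand side is also at least $e_k$, because $\theta\le1$. Hence

$$m_{k+1}\le m_k-\theta(m_k-e_k).$$

It follows that $\{m_k\}_{k\ge k_0}$ is nonincreasing, with some limit $\ell\ge0$, and that $m_k-e_k\to0$. Thus $e_k\to\ell$, and (10) forces $\|z_k-p\|\to\ell$.

Now (9) gives $g_k\to0$, and (8) gives $z_k-y_k\to0$. As $p\in S$ was arbitrary and $\lambda_k\ge\underline\lambda$, Lemma 2.3 applies with $v_k=g_k/\lambda_k$. So $\{z_k\}$ converges weakly to a point of $S$. Since $\{\rho_k\}$ is bounded, $x_{k+1}=z_k-\rho_kg_k$ has the same weak limit. □

**Remark 4.3** Theorem 4.2 contains Theorem 4.2 of Ogwo et al. (2025). Indeed, $(1-\delta)(1+\mu^2)<1+\mu$, and both alternatives in (4) give $\inf_k\alpha_k>-1$. It also admits the sequence $\alpha_k=-1/(k+1)$ used in their experiments, which satisfies neither alternative in (4).

### 4.2 Linear convergence

**Theorem 4.4** *Let Assumption 3.1 hold, and let $A+B$ be $\gamma$-strongly monotone, as it is when $B$ is. Then the sequence $\{x_k\}$ of Algorithm 3.2 converges R-linearly to the unique point $p$ of $S$.*

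*Proof* Uniqueness is immediate from strong monotonicity. Let $k\ge k_0$. By (6),

$$\gamma\underline\lambda\|y_k-p\|^2\le\langle g_k,y_k-p\rangle\le\|g_k\|\,\|y_k-p\|.$$

Together with (8), this gives

$$\|z_k-p\|\le K\|g_k\|,\qquad K:=\frac1{1-\nu}+\frac1{\gamma\underline\lambda}>1.$$

Put $q:=\sqrt{1-c/K^2}\in(0,1)$, and define $e_k$ and $m_k$ as above. By (9) and (7),

$$e_{k+1}\le q\|z_k-p\|\le q\,m_k.$$

Hence $m_{k+1}\le m_k$, and then $m_{k+2}\le q\,m_k$. Finally, $(1-\delta)x_{k+1}=w_{k+1}-\delta z_k$ yields

$$\|x_{k+1}-p\|\le\frac{1+\delta}{1-\delta}\,m_k\le\frac{1+\delta}{1-\delta}\,m_{k_0}\,q^{\lfloor(k-k_0)/2\rfloor}.\qquad\square$$

**Remark 4.5** Theorem 4.4 contains Theorem 4.3 of Ogwo et al. (2025), where $\alpha_k\equiv0$ and $\rho_k$ is constant. Taking $\lambda_1=\lambda\in(0,1/L)$, $d_k\equiv0$ and $\mu=\lambda L$ makes $\lambda_k\equiv\lambda$. This recovers their Theorem 4.5 on constant stepsizes, without its condition linking $\alpha_k$ and $\alpha_{k+1}$. Here we read the term $z_k-z_{k-1}$ printed in that theorem as $z_{k-1}-z_{k-2}$, in agreement with its derivation from Algorithm 3.2.

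## 5 Examples

The first example shows that the upper bound in Assumption 3.1(iv) cannot be increased in Theorem 4.2, for any $\delta$ and $\mu$.

**Example 5.1** Regard $\mathbb C$ as a real Hilbert space, and let $A=0$ and $Bz=iz$. Then $S=\{0\}$. Take $\alpha_k\equiv0$, $d_k\equiv0$, $\lambda_1=\mu$, all starting points equal to $1$, and

$$\rho_k\equiv\frac{2}{(1-\delta)(1+\mu^2)}.$$

Then $z_1=1$, $\lambda_k\equiv\mu$ and $g_k=(\mu^2+i\mu)z_k$. By (7),

$$z_{k+1}=w_{k+1}=\frac{1-\mu^2-2i\mu}{1+\mu^2}\,z_k,$$

so $|z_k|=1$ for all $k$. Therefore $|x_{k+1}|=|z_{k+1}-\delta z_k|/(1-\delta)\ge1$, and $\{x_k\}$ does not converge to the solution.

The second example shows that $\inf_k\alpha_k>-1$ cannot be replaced by $\alpha_k>-1$ for all $k$.

**Example 5.2** Let $H=\mathbb R$, $A=B=0$, $\delta=0$, $\rho_k\equiv1$, $d_k\equiv0$, $x_0=0$, $x_1=1$ and $\alpha_k=-\exp(-2^{-k})$. Assumption 3.1 holds, and $x_{k+1}-x_k=\alpha_k(x_k-x_{k-1})$. Hence

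$$|x_{k+1}-x_k|=\prod_{j=1}^k|\alpha_j|\ge\exp(-1),$$

and $\{x_k\}$ diverges.

## 6 Conclusion

Up to a change of variables, the correction terms of Algorithm 3.2 replace $\rho_k$ by $(1-\delta)\rho_k$, and nonpositive inertia averages two consecutive iterates. One descent estimate and the triangle inequality then give weak convergence under Assumption 3.1 when $\inf_k\alpha_k>-1$. They also give R-linear convergence under Assumption 3.1 when $A+B$ is strongly monotone. The argument depends on the sign of $\alpha_k$ and does not cover positive inertia.
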